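# Nested Conditioning and the Exact Tradeoff Among Time, Memory and Traffic in Monotone Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast inference can be done in a given Bayesian network, with a given memory, by programs made of monotone operations. The optimum is attained by a form of conditioning, called NC, whose cutsets are nested and may contain fractions of variables. For every fixed connected network structure and arbitrary domain sizes, NC matches every straight-line program of nondecreasing real operations. It uses the same memory, and its time and cache traffic are larger by only a polylogarithmic factor. This holds even if the competing program merely tells zero probability from positive probability. The optimal exponents are therefore given by finitely many explicit linear programs. Against sum-product programs the structure need not be fixed. On any network with $m$ tables and at least $d\ge4$ values per variable, NC matches a program of $T$ steps within a factor $O(m)\,T^{O(\log\log d/\log d)}$ in every resource.

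## 1 Introduction

The method of conditioning [Pe86] saves memory by repeating work. It fixes the variables of a cutset, solves the simpler network that remains, and sums over all instances of the cutset. Becker and Geiger [BG94] gave each variable the logarithm of its domain size as a weight and found a loop cutset of at most twice the minimum weight. Their guarantee compares one loop cutset with another. It leaves open how conditioning compares with all the other ways of using the same memory.

Many such ways are known. They include hybrids of conditioning and clustering [DE01], recursive conditioning with caches [Da01], and the tiling and fusion of tensor contractions [Co02]. Deeds, Merkl, Pichler and Suciu [DMPS25] recently arranged several schemes in a hierarchy and added one that dominates the others. Their results are upper bounds, and they note that the known space lower bounds do not apply to these problems.

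For programs that only add and multiply, the two ends of the tradeoff are understood. Komarath, Pandey and Rahul [KPR20] showed that treewidth determines the exponent of monotone arithmetic circuits, and treedepth that of formulas. Related bounds are known for monotone branching programs of bounded width [Mo26] and for resolution on particular graphs [BBI12]. The traffic between a cache and main memory has been bounded for a given computation graph [HK81] or a given nest of loops [Ch13].

This paper determines the whole tradeoff, for every structure and every size of memory and cache. We describe an algorithm, NC, that conditions on blocks of values and refines the blocks as it recurses. Its ingredients appear in [BBRS98, Da01, Co02]. The new result is that no monotone program has better exponents.

We prove this in two forms. Theorem 4 concerns sum-product programs on networks of any size, and its loss in the exponents tends to zero as the domains grow, at a rate independent of the network. Theorem 6 concerns a fixed structure and loses only a polylogarithmic factor. It allows arbitrary nondecreasing operations, such as sums, products, maxima, thresholds and rounding. It therefore also covers most probable explanations, constraint satisfaction and approximation within any factor.

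Section 2 defines the model, the optimization problem and the algorithm. Section 3 proves the two theorems. Section 4 works out three networks, one of which shows that conditioning on whole variables can be polynomially worse than optimal.

## 2 The Nested Cutset Problem

Let $V$ be a set of $n$ variables. Variable $v$ has $d_v\ge2$ values and *weight* $w(v)=\log d_v$. Logarithms are to base 2. A network has $m$ tables. Table $e$ has a nonempty *scope*, also written $e$, and a nonnegative entry $z_e(a)$ for each assignment $a$ to its scope. Every variable lies in some scope. The list of scopes is the *structure* $H$. Once the observed variables of a Bayesian network are fixed, the probability of the evidence has the form

$$Z=\sum_x\prod_e z_e(x_e). \tag{1}$$

We regard the entries as independent inputs.

A *program* has $M$ *registers* (the cache) and $S\ge M$ *cells* (the main memory). Each holds one nonnegative real. The tables are in separate read-only storage. The program is a fixed sequence of $T$ steps, each of which does one of the following:

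1. reads a table entry into a register;
2. copies a value between a register and a cell;
3. puts a constant in a register;
4. puts $f(\alpha,\beta)$ in a register, where $\alpha,\beta$ are contents of registers and $f:[0,\infty)^2\to[0,\infty)$ is nondecreasing in both arguments.

The function $f$ may change from step to step. No location is read before it is written, and the output is the final content of a designated location. We call $T$ the *time*. Steps of the first two kinds are *transfers*, and their number $C$ is the *traffic*. The program may depend in any way on $H$ and on the domain sizes. The tradeoff between time and memory alone is the case $M=S$.

A *sum-product program* uses only $+$ and $\times$, and its output, as a formal polynomial, has the same monomials as $Z$. A program *separates* if its output on every 0/1 input with $Z>0$ exceeds its output on every 0/1 input with $Z=0$.

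We now define the object that replaces a loop cutset. A *dtree* [Da01] is a rooted binary tree whose leaves are the tables. The *separator* $\mathrm{sep}(t)$ of a node $t$, and of the edge above it, consists of the variables that occur both in a table below $t$ and in a table not below $t$. The *cluster* of a leaf is its scope. The cluster of an internal node is the union of the separators of its two children. A *piece* is a connected set of nodes, and its variables are those in its clusters. If an edge is deleted from a piece, the two resulting pieces share exactly the separator of that edge.

A *shape* is a dtree together with a rooted tree of *stages*. Each stage has a piece and some *constrained sets* of variables. The piece of the root stage is the whole dtree. There are three kinds of stages.

- A *split stage* deletes an edge of its piece and has one child for each of the two components. Its constrained set is the separator of the edge.
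- A *load stage* has one child, with the same piece. Its constrained sets are the scopes of the tables in the piece and the separators of the edges that leave the piece.
- A *leaf stage* has a piece of one node and no children. Its constrained set is the cluster of that node.

Every path from the root stage to a leaf stage contains exactly one load stage.

Let $\sigma\ge\mu\ge0$. The *capacity* of a stage is $\sigma$ if it lies strictly above a load stage, $0$ if it is a leaf stage, and $\mu$ otherwise. A *plan* is a shape together with numbers $c_Q(v)\in[0,w(v)]$, one for each stage $Q$ and variable $v$. These numbers must not decrease from a stage to its children, and every constrained set $B$ of $Q$ must satisfy

$$\sum_{v\in B}\bigl(w(v)-c_Q(v)\bigr)\le \text{capacity of }Q. \tag{2}$$

One should read $c_Q(v)$ as the number of bits of $v$ that are in the cutset at stage $Q$. Write $c_Q(V)=\sum_v c_Q(v)$ and

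$$\tau=\max_{Q\text{ leaf}}c_Q(V),\qquad \kappa=\mu+\max_{Q\text{ load}}c_Q(V). \tag{3}$$

The *Nested Cutset Problem* is to minimize $\tau$, given $\sigma$, $\mu$ and possibly a bound on $\kappa$. For each shape this is a linear program, and the number of shapes depends only on $m$.

A plan partitions the domain of $v$ into *blocks* at each stage $Q$. If $c_Q(v)=w(v)$, the blocks are single values. Otherwise they are obtained by $\lfloor c_Q(v)\rfloor$ rounds of halving, as evenly as possible. There are at most $2^{c_Q(v)}$ blocks, each has at most $3\cdot2^{w(v)-c_Q(v)}$ values, and they refine the blocks of the parent stage. A *box* of $Q$ is a product of such blocks, one for each variable of its piece.

Messages are kept in buffers indexed by assignments to separators. A piece has an *incoming* buffer for each edge that enters it from below, and an *outgoing* buffer at its top node.

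**ALGORITHM NC**

```
Input:  The tables and a plan.
Output: Z.
    Clear one cell, the outgoing buffer of the dtree.
    Call RUN(root stage, all assignments) and output that cell.

RUN(Q, X): For every box X' of Q that is consistent with X do
    Split stage: Clear a buffer for the deleted edge, indexed by the
        restriction of X' to its separator. Keep it in cells if Q is
        above a load stage, and in registers otherwise.
        RUN(lower child, X'), then RUN(upper child, X').
    Load stage: Copy into registers the parts indexed by X' of the
        piece's tables, incoming buffers and outgoing buffer.
        RUN(child, X'), then copy the outgoing part back.
    Leaf stage: X' is one assignment. Add the table entry, or the
        product of the two incoming entries, to the outgoing entry.
```

**Lemma 1** *If every cluster has at most $k$ variables, then NC computes $Z$ with $O(m3^k2^\mu)$ registers, $O(m3^k2^\sigma)$ cells, time $O(m2^\tau)$ and traffic $O(m3^k2^\kappa)$.*

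**Proof:** Consider the product of the tables and incoming buffers of the piece of $Q$. We claim that RUN$(Q,X)$ adds to the outgoing entry $a$ the sum of this product over all assignments to the piece's variables that are consistent with $X$ and $a$. This is clear for leaf stages, and it passes through load stages. At a split stage it follows from distributivity, since the two components share exactly the separator. At the root it gives Eq. 1.

An iteration of the loop at $Q$ is determined by naming, for each $v$, the last block of $v$ chosen on the way from the root. So $Q$ has at most $2^{c_Q(V)}$ iterations in the whole run, and there are $O(m2^\tau)$ leaf iterations. Every entry that is cleared or copied in is then touched by a leaf iteration, and a leaf iteration touches at most three entries. This bounds the time.

By Eq. 2, a buffer or copied part has at most $3^k2^\sigma$ entries if it is in cells and at most $3^k2^\mu$ if it is in registers. Only $O(m)$ of them exist at once. The load stages have $O(m)$ constrained sets altogether, and each has at most $2^{\kappa-\mu}$ iterations. Charging the clearing of a cell to its next copy bounds the traffic. □

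## 3 The Optimality of Nested Conditioning

A *gate* is a step that creates a value, that is, any step other than a copy. A location *holds* the gate whose value it contains. A step of the fourth kind thus has two earlier gates as its *operands*.

Suppose that each gate is given a list of partial assignments, called its *labels*. A gate *covers* a set $B\subseteq V$ at an assignment $x$ if one of its labels agrees with $x$ and is defined on all of $B$. A *trace* of $x$ is a dtree with a gate $\gamma(t)$ for each node $t$, such that:

- $\gamma(t)$ covers the cluster of $t$ at $x$, and reads an entry if $t$ is a leaf;
- if $t$ has parent $t'$, there is a sequence of at least two gates from $\gamma(t)$ to $\gamma(t')$, each an operand of the next, all of which cover $\mathrm{sep}(t)$ at $x$.

A program is *$\lambda$-traceable* if its gates can be given at most $\lambda$ labels each so that every $x$ has a trace. Different assignments may have unrelated traces. We shall show that the trace of one suitable assignment already yields a good plan.

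### 3.1 Sum-Product Programs

The first lemma is the parse tree argument of [JS82], as used in [KPR20].

**Lemma 2** *Every sum-product program is 1-traceable.*

**Proof:** Call a gate $g$ *useful* if its polynomial is nonzero and there is a monomial $\xi$ such that $\xi\nu$ is a monomial of $Z$ for every monomial $\nu$ of $g$. The output is useful. Since nothing cancels, so is every nonzero operand of a useful gate.

Let $g$ be useful. All its monomials take one entry from each table of the same set $E_g$, namely the tables missing from $\xi$. They all agree with $\xi$ on the variables shared by $E_g$ and the other tables. Let $\rho_g$ be this common partial assignment.

Label a gate that reads $z_e(a)$ with $a$. Label a useful product of $g_1$ and $g_2$ with $\rho_{g_1}\cup\rho_{g_2}$; the two parts are compatible because both agree with one monomial of $Z$. Label every other useful gate with $\rho_g$. In each case the label of a useful gate extends $\rho_g$.

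Given $x$, follow its monomial back from the output. At a sum, pass to an operand that contains the current monomial. At a product, factor it between the two operands. This gives a tree of useful gates whose labels agree with $x$, with exactly one leaf reading $z_e(x_e)$ for each table $e$. Take the subtree spanned by these leaves and suppress the nodes with one child. The result is a trace. □

**Lemma 3** *Let a $\lambda$-traceable program have parameters $M,S,T,C$, and let $0<\theta\le1/2$. Put*

$$d=\min_v d_v,\qquad k=\min\Bigl(n,\frac{\log(4\lambda T)}{\log d}\Bigr),\qquad \Delta=\log(4\lambda)+k\log\frac2\theta .$$

*There is a plan whose clusters have at most $k$ variables, with $\sigma=\log S+\Delta$, $\mu=\log M+\Delta$, and*

$$\tau\le\log T+\Delta+O(1+\theta\log T),\qquad \kappa\le\log(C+M)+\Delta+O(1+\theta\log T).$$

*The implied constants are absolute.*

**Proof:** As in [HK81], cut the program into $P=\lceil C/M\rceil$ consecutive *phases* with at most $M$ transfers each. Form a balanced binary tree whose leaves are the phases, in order. Call its internal nodes *outer*. Give each phase node one child, the root of a balanced binary tree whose leaves are the steps of that phase. Call the internal nodes of these trees *inner*.

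Every node $I$ of the resulting tree represents an interval of steps. An outer or inner node has a *split point* between the intervals of its children. A path from the root has at most $h=2\lceil\log T\rceil+2$ nodes.

Let $L_I$ be the list of all labels of the following gates.

| node $I$ | gates | bound on $\lvert L_I\rvert$ |
|---|---|---|
| outer | held anywhere at the split point | $2\lambda S$ |
| phase | held in registers at its start or end, or transferred during it | $3\lambda M$ |
| inner | held in registers at the split point, or transferred during the phase | $2\lambda M$ |
| step | the step itself, if it is a gate | $\lambda$ |

In Section 3.3 we construct, for each $x$, numbers $c_I(v)\in[0,w(v)]$ that do not decrease down this tree and have two properties. First, every $\rho\in L_I$ that agrees with $x$ satisfies

$$\sum_{v\in\mathrm{dom}\,\rho}\bigl(w(v)-c_I(v)\bigr)\le\log|L_I|+|\mathrm{dom}\,\rho|\log\frac2\theta. \tag{4}$$

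Second, for every $I$ and a uniformly random $x$,

$$\mathbb E\,2^{(1-\theta)c_I(V)}\le e^{\theta h}. \tag{5}$$

*Choosing the assignment.* By Markov's inequality and a union bound, each of the following two statements fails with probability at most $1/4$:

$$2^{(1-\theta)c_I(V)}\le4Te^{\theta h}\ \text{ for all steps }I,\qquad 2^{(1-\theta)c_I(V)}\le4Pe^{\theta h}\ \text{ for all phases }I. \tag{6}$$

There are at most $\lambda T$ labels. One with more than $k$ variables agrees with $x$ with probability at most $1/(4\lambda T)$. We may therefore fix an $x$ that satisfies Eq. 6 and agrees with no such label. Fix a trace of $x$. Its clusters have at most $k$ variables.

*Building the shape.* We process pairs $(R,I)$, where $R$ is a piece and all the gates $\gamma(t)$, $t\in R$, lie in the interval of $I$. We start with the whole dtree and the root.

Suppose that $I$ is outer or inner. If all these gates lie in one child of $I$, move to that child. Otherwise some edge of $R$ has the gate of its lower end before the split point and the gate of its upper end after it. Create a split stage that deletes this edge, and process both components, again at $I$.

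If $I$ is a phase, create a load stage and move to the child of $I$. If $I$ is a step, then $R$ is a single node, because adjacent nodes have different gates. In that case create a leaf stage. Each stage is *attached* to the node at which it was created. Every path of stages contains exactly one load stage, so we have a shape.

*Checking the constraints.* We claim that every constrained set of a stage attached to $I$ is covered at $x$ by a gate listed for $I$. For a leaf stage this is part of the definition of a trace.

For a split stage, the sequence of gates of the deleted edge has consecutive members $g,g'$ on opposite sides of the split point. Then $g$ is held somewhere at the split point. If $I$ is inner, $g'$ lies in the same phase, so $g$ is either in a register at that point or is transferred later in the phase.

For a load stage, the gates of the tables in the piece are reads made during the phase. An edge that leaves the piece was deleted at an outer node, so the gate of its other end is outside the phase. If the edge is incoming, its sequence has a gate created before the phase and used during it. That gate is in a register at the start or is transferred. If the edge is outgoing, its sequence has a gate created during the phase and used after it. That gate is in a register at the end or is transferred. This proves the claim.

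Put $c_Q=c_I$ for each stage $Q$ attached to $I$. At a leaf stage, also raise $c_Q(v)$ to $w(v)$ on the cluster. By the claim and Eq. 4, this raises $c_Q(V)$ by at most $\Delta$, and Eq. 2 holds at every stage. The bounds on $\tau$ and $\kappa$ follow from Eq. 6, since $1/(1-\theta)\le1+2\theta$, $P\le T$ and $MP\le C+M$. □

**Theorem 4** *Consider any network with $m$ tables in which every variable has at least $d\ge4$ values, and any sum-product program for it with parameters $M,S,T,C$. With a suitable plan, NC computes $Z$ with at most $\Gamma M$ registers, $\Gamma S$ cells, time $\Gamma T$ and traffic $\Gamma(C+M)$, where*

$$\Gamma=O(m)\cdot T^{O(\log\log d/\log d)}$$

*and the implied constants are absolute.*

**Proof.** Apply Lemmas 2 and 3 with $\theta=1/\log d$. Each of $k\log3$, $\Delta$ and $\theta\log T$ is $O(1+\log T\cdot\log\log d/\log d)$. Now apply Lemma 1. □

### 3.2 Monotone Programs

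A general monotone program has no monomials to follow. It may use a table many times, and its intermediate values need not have any probabilistic meaning. Nevertheless it has traces. Call $H$ *connected* if the graph that joins variables sharing a scope is connected. In this section constants may depend on $H$.

We use the following theorem of Nešetřil and Ossona de Mendez. It is the case of bounded treewidth in their theorem on restricted dualities for relational structures of bounded expansion [NO14, Section 5]. Write $A\to B$ if there is a homomorphism from $A$ to $B$.

> For every finite connected relational structure $F$ and every $n$, there is a finite structure $D$ with $F\not\to D$ such that every finite structure $A$ of the same signature and of treewidth less than $n$ satisfies $F\to A$ or $A\to D$.

Regard $H$ as a structure on $V$ with one relation for each table, whose only tuple lists the scope. Let $D$ be given by the theorem for $F=H$. Denote its universe by $\Sigma$ and its relations by $R_e$, and put $q=|\Sigma|$. Thus no $y\in\Sigma^V$ has $y_e\in R_e$ for all $e$.

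The next proof uses Razborov's method of approximations [Ra85], which Pudlák extended to real operations [Pu97]. Its test inputs are of the kind used in lifting theorems [GGKS18, LMMPZ22]. Its last step resembles the analysis of local consistency in [ABD07].

**Lemma 5** *If $H$ is connected, then every separating program of $T$ steps is $O(\log^{3n}T)$-traceable.*

**Proof:** Write $g(z)$ for the value of gate $g$ on input $z$. For an assignment $x$, let $z^x$ be the input whose entries $z_e(x_e)$ are 1 and whose other entries are 0. Changing any of these ones to zero makes $Z=0$. So the program reads every entry, and $d_v\le T$ for all $v$.

A *coloring* $\pi$ gives a letter $\pi(v,a)\in\Sigma$ to each pair of a variable $v$ and a value $a$. Let $z^\pi$ be the 0/1 input in which an entry of table $e$ is 1 exactly when the letters of its index form a tuple of $R_e$. Then $Z(z^\pi)=0$.

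A *term* is a set of triples $(v,a,b)$ with distinct variables $v$, where $a$ is a value of $v$ and $b\in\Sigma$. A coloring *satisfies* it if $\pi(v,a)=b$ for all its triples. There are $N\le(1+qT)^n$ terms. We write $(x_K,y_K)$ for the term $\{(v,x_v,y_v):v\in K\}$, and $(x,y)$ when $K=V$.

Put $p=\lceil q^n\ln(2TN^2q^n)\rceil=O(\log T)$. A *sunflower* with *core* $s$ consists of terms $s_1,\dots,s_p\supsetneq s$ such that no pair $(v,a)$ occurs in two of the differences $s_i\setminus s$. A uniformly random coloring satisfies these differences independently. So it satisfies the core but none of the $s_i$ with probability at most $(1-q^{-n})^p$.

*Approximating the gates.* For each gate in order, we define a function $\varphi_g$ on terms that is nondecreasing under inclusion. Its initial value is as follows.

- If $g$ reads $z_e(a)$, then $\varphi_g(s)=1$ when $s$ contains $\{(v,a_v,b_v):v\in e\}$ for some $b\in R_e$, and $\varphi_g(s)=0$ otherwise.
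- If $g$ is a constant, then $\varphi_g$ is that constant.
- If $g=f(g_1,g_2)$, then $\varphi_g(s)=f(\varphi_{g_1}(s),\varphi_{g_2}(s))$.

Then, while some sunflower has $\varphi_g(s)<\xi:=\min_i\varphi_g(s_i)$, replace $\varphi_g(s')$ by $\max(\varphi_g(s'),\xi)$ for all $s'\supseteq s$. No new values arise, so at most $N^2$ sunflowers are used for each gate.

Call $\pi$ *good* if, for every sunflower used, it satisfies some $s_i$ whenever it satisfies the core. By the choice of $p$, a random coloring fails to be good with probability at most $q^{-n}/2$. Hence every term is satisfied by some good coloring.

Induction over the construction shows that $g(z^\pi)\ge\varphi_g(s)$ whenever $\pi$ is good and satisfies $s$. Monotonicity of $f$ gives this for the initial values, and goodness preserves it under each replacement. Since the program separates, its output gate $o$ satisfies

$$\varphi_o(s)<o(z^x)\qquad\text{for all terms }s\text{ and assignments }x. \tag{7}$$

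*Defining the labels.* Fix $g$ and $s$. Among the terms $s'\supset s$ with $\varphi_g(s')>\varphi_g(s)$, choose a maximal family whose differences from $s$ share no pair $(v,a)$. It has fewer than $p$ members, since otherwise another replacement would be possible. Let $\Lambda_g(s)$ be the set of at most $pn$ pairs in these differences. By maximality, every extension of $s$ that increases $\varphi_g$ adds a pair from $\Lambda_g(s)$.

Given $x$, start with $K=\emptyset$. While there are $y_K\in\Sigma^K$ and $v\notin K$ with $(v,x_v)\in\Lambda_g(x_K,y_K)$, add the first such $v$ to $K$. Call the final set $K_g$. Then

$$\varphi_g(x,y)=\varphi_g(x_{K_g},y_{K_g})\qquad\text{for all }y\in\Sigma^V. \tag{8}$$

Each added pair is one of at most $q^npn$ pairs determined by the earlier ones. As $x$ varies, the partial assignment $x_{K_g}$ therefore takes at most $\lambda_0=(1+q^npn)^n$ values.

Define the *bag* of $g$ at $x$ to be $K_g\cup K_{g_1}\cup K_{g_2}$ if $g=f(g_1,g_2)$, to be $K_g\cup e$ if $g$ reads $z_e(x_e)$, and to be $K_g$ otherwise. The labels of $g$ are the restrictions of all assignments $x$ to their respective bags. There are at most $\lambda_0^3=O(\log^{3n}T)$ of them.

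*Finding a trace.* Fix $x$. Unfold the program from $o$ into a finite tree, by giving each occurrence of a gate its own occurrences of its operands. A *copy* of $v$ is a connected component of the set of tree nodes whose bags contain $v$.

Let $A$ be the structure whose elements are all the copies. Each leaf that reads $z_e(x_e)$ contributes one tuple to relation $e$, formed by the copies of the variables of $e$ at that leaf. The unfolded tree is a tree decomposition of $A$ of width less than $n$.

Suppose that $A\to D$. This gives a letter to each variable in each bag. We claim that, at a node with gate $g$,

$$\varphi_g(x,y)\ge g(z^x)$$

for every $y$ that has these letters on the bag. If $g$ reads $z_e(x_e)$, then $y_e\in R_e$ and the left side is at least 1. For other reads and for constants the claim is immediate. Let $g=f(g_1,g_2)$. The set $K_{g_i}$ lies in the bags of both the node and its $i$th child, so it has the same letters in both. By induction and Eq. 8, $\varphi_{g_i}(x,y)\ge g_i(z^x)$. Monotonicity of $f$ proves the claim. At the root the claim contradicts Eq. 7.

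Hence $H\to A$. This means that we can choose one copy of each variable, and for each table $e$ one leaf reading $z_e(x_e)$, so that each chosen leaf uses the chosen copies. Take the subtree spanned by the chosen leaves and suppress the nodes with one child. This is a dtree.

If $v\in\mathrm{sep}(t)$, the chosen copy of $v$ contains a chosen leaf below $t$ and one not below $t$. It is connected, so it contains the entire path from $t$ to its parent in the dtree. All gates on that path thus have $\mathrm{sep}(t)$ in their bags. It follows that the bag at each dtree node contains its cluster, and we have a trace. □

**Theorem 6** *For every connected structure $H$ there are constants $a$ and $b$ with the following property. Let the domain sizes be arbitrary, and let a separating program have $M\ge a$ registers, $S$ cells, time $T$ and traffic $C$. With a suitable plan, NC computes $Z$ exactly with at most $M$ registers and $S$ cells, in time $O(T\log^bT)$ and with traffic $O((C+M)\log^bT)$.*

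**Proof.** Apply Lemmas 5 and 3 with $\theta=1/\log(2T)$. Since $k\le n$, we get a plan with $\Delta=O(1+\log\log T)$. By Lemma 1 there is a constant $a\ge1$ such that NC never needs more than $a2^\mu$ registers and $a2^\sigma$ cells.

Put $\delta=\Delta+\log a$ and replace each $c_Q(v)$ by $\min(w(v),c_Q(v)+\delta)$. The left side of Eq. 2 either becomes zero or drops by at least $\delta$. So we have a plan with $\mu=\log(M/a)$ and $\sigma=\log(S/a)$. The exponents $\tau$ and $\kappa$ grow by at most $n\delta$. Lemma 1 completes the proof. □

Up to lower order terms, the achievable values of $\bigl(\log M,\log S,\log T,\log(C+M)\bigr)$ are thus exactly those allowed by Eqs. 2 and 3 for some shape. They form a finite union of polyhedra. We record the case of a single level of memory. Let $\tau^*(\sigma)$ be the least $\tau$ of a plan with $\mu=\sigma$.

**Corollary 7** *For a fixed connected structure and $M=S\ge a$, the least time of a separating program is $2^{\tau^*(\log S)}$, up to a factor polylogarithmic in the largest domain size.*

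**Proof.** For the upper bound, modify an optimal plan as above with $\delta=\log a$ and run NC. This also shows that an optimal program has $\log T=O(\log\max_vd_v)$. The lower bound follows from the plan constructed in Theorem 6. □

### 3.3 A Theorem about Lists of Partial Assignments

It remains to establish Eqs. 4 and 5. They say that the contents of a memory, however they are chosen, are not much more useful than a box. For one collection of lists on fixed sets of variables, this is the principle behind the bound on joins in [AGM08]. Here the sets of variables vary within a list, the boxes must be nested, and the loss must not depend on $n$. The proof adapts the multiplicative updates for specialist predictors of [FSSW97].

**Theorem 8** *Let a finite rooted tree have at most $h$ nodes on each path from the root. Let each node $I$ have a finite list $L_I$ of partial assignments, and let $0<\theta\le1/2$. For every $x$ one can choose numbers $c_I(v)\in[0,w(v)]$, nondecreasing down the tree, so that Eq. 4 holds for all $\rho\in L_I$ that agree with $x$, and Eq. 5 holds for all $I$.*

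**Proof.** Give each member of $L_I$ an initial *mass* of $1/|L_I|$. Reveal the variables of $x$ in a fixed order.

Suppose that $v$ is next, and write $d=d_v$. For each value $b$, let $W_I(b)$ be the total current mass of the members, at $I$ and at its ancestors, that assign $b$ to $v$. Put

$$u_I(b)=\frac{\theta d}{2}W_I(b),\qquad r(u)=\min\bigl(d,\max(1,u)\bigr),\qquad c_I(v)=\log r\bigl(u_I(x_v)\bigr).$$

These numbers lie in $[0,w(v)]$ and do not decrease down the tree. Now update all masses at once. A member of $L_I$ that assigns $x_v$ to $v$ has its mass multiplied by

$$\frac{\theta d}{2\,r(u_I(x_v))}=\frac\theta2\,2^{w(v)-c_I(v)}. \tag{9}$$

A member that assigns another value to $v$ gets mass zero. Members that do not mention $v$ are unchanged.

No mass ever exceeds 1. Indeed, let $u=u_I(x_v)$. If $u\le d$, an updated mass is at most $u/r(u)\le1$. If $u>d$, the factor in Eq. 9 is $\theta/2<1$. If $\rho\in L_I$ agrees with $x$, its final mass is $1/|L_I|$ times the product of the factors in Eq. 9 over $v\in\mathrm{dom}\,\rho$. This proves Eq. 4.

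For Eq. 5, fix $I$ and let $I_1,\dots,I_\ell=I$ be the path from the root. Let $Y$ be the total mass on this path, and let $c$ be the sum of $c_I(v)$ over the variables revealed so far. Put

$$\Phi=2^{(1-\theta)c}\,e^{\theta Y}.$$

Initially $\Phi\le e^{\theta h}$, and at the end $\Phi\ge2^{(1-\theta)c_I(V)}$. It suffices to show that revealing a uniformly random $x_v$ does not increase $\Phi$ in expectation.

Before $v$ is revealed, the members on the path that mention $v$ have total mass $W=\sum_bW_I(b)$. Suppose that $x_v=b$. Write $u_0=0$, $u_j=u_{I_j}(b)$ and $u=u_\ell$. Since $r$ is nondecreasing, their total mass afterwards is

$$\sum_{j=1}^{\ell}\frac{u_j-u_{j-1}}{r(u_j)}\le G(u):=\int_0^u\frac{dt}{r(t)}.$$

So $\Phi$ is multiplied by at most $F(u)e^{-\theta W}$, where

$$F(u)=r(u)^{1-\theta}e^{\theta G(u)}=\begin{cases}e^{\theta u}&u\le1,\\ e^\theta u&1\le u\le d,\\ d\,e^{\theta u/d}&u\ge d.\end{cases}$$

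In the first two cases $F(u)\le1+2u$. In the third we use $e^{s/2}\le e^{2s}-1$ for $s\ge1$. In all cases,

$$\frac{F(u)}d\le\frac1d+\bigl(e^{2u/d}-1\bigr).$$

Summing over the $d$ values of $v$ gives

$$\frac1d\sum_bF(u_I(b))\le1+\sum_b\bigl(e^{\theta W_I(b)}-1\bigr)\le e^{\theta W}.$$

The expected multiplier is therefore at most 1. □

## 4 Examples

Let every variable have $d$ values, and measure $c_Q$, $\sigma$, $\mu$, $\tau$ and $\kappa$ in units of $\log d$. The table gives the optimum over all separating programs, up to polylogarithmic factors. The length $L$ is fixed, $M$ is at least a sufficiently large constant, and $M=S$ in the first two rows.

| network | range | optimum |
|---|---|---|
| three families | $S\le d^2$ | time $d^4/\sqrt S$ |
| chain of $L\ge2$ variables | $S\le d$ | time $S^2(d/S)^{\lceil\log(L+1)\rceil}$ |
| loop of $L\ge3$ variables | $M\le d^2$, $S\ge d\sqrt M$ | time $d^3$, traffic $d^3/\sqrt M$ |

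**Three families.** The scopes are $\{u_1',u_2,u_3\}$, $\{u_1,u_2',u_3\}$ and $\{u_1,u_2,u_3'\}$. Every edge of every dtree has a separator of two unprimed variables. Say that the first split has separator $\{u_2,u_3\}$. By Eq. 2 one of them, say $u_2$, has $c_Q(u_2)\ge1-\sigma/2$ from then on. The leaf stage of the table $\{u_1,u_2',u_3\}$ gives $\tau\ge4-\sigma/2$.

For the upper bound, let $f_i$ be the $i$th table with its primed variable summed out. Condition on blocks of about $\sqrt S$ values of $u_2$ and of $u_3$, and store $f_1$ on the pair of blocks. For each value of $u_1$, compute $f_2$ and $f_3$ on the blocks and accumulate $f_1f_2f_3$. This takes time $O(d^3+d^4/\sqrt S)$.

If only whole variables may be conditioned on, the same argument gives $\tau\ge4$ whenever $\sigma<2$. With memory $d$, such plans need time $d^4$, whereas the optimum is $d^{3.5}$.

**A chain.** The scopes are $\{u_i,u_{i+1}\}$ for $1\le i<L$, as in a hidden Markov model. Put $\ell=\lceil\log(L+1)\rceil$. As in [BBRS98], condition on a block of about $S$ values of the middle variable and recurse on the two halves. Each table is visited once for each choice of blocks of at most $\ell$ variables, at cost $O(S^2)$.

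For the lower bound, let $t_i$ be the leaf of the $i$th table, and put $t_0=t_1$ and $t_L=t_{L-1}$. Descend through the stages while keeping an interval $J\subseteq\{0,\dots,L\}$ whose leaves lie in the current piece. Initially $J$ is the whole set. At a split, mark every $u_i$ such that $i-1,i\in J$ and the split parts $t_{i-1}$ from $t_i$. A marked variable lies in the separator, so $c_Q(u_i)\ge1-\sigma$. If $r$ variables are marked, keep the longest of the $r+1\le2^r$ resulting runs of $J$.

At the final leaf stage, with $R$ marks in all, $|J|\ge(L+1)/2^R$. The $|J|-1$ variables between consecutive members of $J$ are unmarked and belong to the table at that leaf. So at least $R+|J|-1\ge\ell$ variables have $c_Q\ge1-\sigma$, and the two variables of the table have $c_Q=1$. Hence $\tau\ge\ell(1-\sigma)+2\sigma$.

**A loop.** Add the scope $\{u_L,u_1\}$ to the chain. One variable is now a loop cutset. Conditioning on blocks of about $\sqrt M$ of its values, and passing the messages by blocked matrix multiplication, gives the bounds in the table.

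Conversely, take a dtree node of degree three and the load stage whose piece contains it. The tables fall into $p\ge3$ classes, one for each table in the piece and one for each edge that leaves the piece. Each class shares at least two variables with the other classes, and these lie in its constrained set. Each shared variable belongs to exactly two classes. Summing Eq. 2 over the classes gives $c_Q(V)\ge p(1-\mu/2)$, and so $\kappa\ge3-\mu/2$. Since all entries must be read, $C\ge d^2\ge M$, and the bound applies to $C$ itself. The same count for the three branches of the node shows that its cluster has at least three variables, so $\tau\ge3$.

## Remark.

The lower bounds do not cover programs that subtract, divide, branch on their data, or rely on the rows of a table summing to one. Some restriction is necessary, since fast matrix multiplication evaluates a loop in fewer than $d^3$ steps. Two questions remain open here. Theorem 4 does not give exact exponents when the domains are small. Also, we find an optimal plan by enumerating shapes, so finding a nearly optimal plan efficiently in a large network is a separate problem.
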